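# A Short Proof of Halkin's Theorem on Equality and Operator Constraints in the Dubovitskii–Milyutin Formalism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halkin extended the formalism of Dubovitskii and Milyutin to problems in a normed linear space with finitely many scalar equality constraints and one operator constraint. We give a shorter proof of his separation theorem, with the same hypotheses and the same conclusion. Under these hypotheses, each tangent hyperplane can be exchanged for one of its two open sides in such a way that the approximating sets have no common point. The theorem then reduces to the case treated by Dubovitskii and Milyutin. The proof uses one fixed-point argument, one supporting hyperplane in $R^m$, and one application of the Hahn–Banach theorem.

## 1. Introduction

Dubovitskii and Milyutin (Ref. 1) derived necessary conditions for optimality by separating convex sets of which all but one are open. An equality constraint is approximated by a hyperplane, which is not open. Halkin (Ref. 2) showed that separation remains possible when finitely many such constraints are present together with an operator constraint. Later authors have studied the separation of finite families (Ref. 3) and other notions of approximation (Refs. 4–6). For the multiplier rule with differentiable data and no operator constraint, there are short fixed-point proofs by Michel (Ref. 7) and Yilmaz (Ref. 8). These do not cover Halkin's theorem, and his own proof is the simplest one known to us for the full statement.

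The proof given here rests on a simple remark: a continuous linear functional which is nonnegative on an open half-space is also nonnegative on the bounding hyperplane. It is therefore enough to separate a family in which half-spaces stand in place of the hyperplanes. Half-spaces are open, so the only task is to choose them correctly.

The proof occupies Sections 3–5 and assumes no result of Ref. 2. Section 6, which is not part of the proof, explains why Brouwer's theorem is needed.

## 2. Problem Statement and Theorem

Throughout, $X$ is a real normed linear space with norm $|\cdot|$, and $\bar A$ is the closure of $A$. A finite family $\{\Omega_i : i\in I\}$ of subsets of $X$ is called *separated* if there are continuous linear functionals $\omega_i$, not all zero, such that $\sum_{i\in I}\omega_i=0$ and $\omega_i\ge 0$ on $\Omega_i$ for each $i$. The problem is to pass from the relation

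$$\bigcap_{i\in I}S_i=\emptyset, \tag{1}$$

which expresses optimality, to the separation of sets $\Omega_i$ approximating the $S_i$. The three kinds of approximation are those of Ref. 2, where their earlier sources are given.

**Definition 2.1.** An open convex set $\Omega$ with $0\in\bar\Omega$ is an *interior convex approximation* to $S$ if each $\bar x\in\Omega$ admits an $\epsilon>0$ such that $\eta x\in S$ whenever $|x-\bar x|<\epsilon$ and $0<\eta<\epsilon$.

**Definition 2.2.** The kernel $\Omega$ of a nonzero continuous linear functional $h$ is a *tangent approximation* to $S$ if, on some open ball $U$ centered at $0$, there is a continuous real function $\varphi$ whose zeros all belong to $S$ and which satisfies

$$\lim_{x\to\bar x,\ \epsilon\to0^+}(1/\epsilon)[\varphi(\epsilon x)-h(\epsilon x)]=0\qquad\text{for every }\bar x\in U.$$

**Definition 2.3.** A convex set $\Omega$ with $0\in\bar\Omega$ is a *$k$-convex approximation* to $S$ if the following holds. Whenever $\Delta$ is the convex hull of at most $k$ affinely independent points of $\Omega$ and $\sigma>0$, one can find a continuous map $\zeta:\Delta\to S$ and a number $\alpha>1/\sigma$ with $|\alpha\zeta(x)-x|\le\sigma$ on $\Delta$.

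**Theorem 2.1** (Halkin, Ref. 2). Let $\mu,m\ge0$ be integers, let $I=\{-\mu,\dots,m+1\}$, and let the sets $S_i\subset X$ satisfy (1). Suppose that $\Omega_i$ is

- (i) an interior convex approximation to $S_i$ for $-\mu\le i\le0$;
- (ii) a tangent approximation to $S_i$ for $1\le i\le m$;
- (iii) an $(m+1)$-convex approximation to $S_i$ for $i=m+1$.

Then $\{\Omega_i:i\in I\}$ is separated.

Halkin's proof goes through six lemmas. Two of them show, by uniform estimates, that $k$-convex approximations are preserved under intersection with interior approximations and under differentiable maps. Three others serve to split a functional which is nonnegative on an intersection into a sum of functionals, a step which requires degenerate cases to be set aside. We need neither the preservation results nor the splitting. The estimates are replaced by one convergent sequence of fixed points (Section 3), and the splitting by a choice of half-spaces (Section 5).

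Several ingredients are borrowed. The assertion of Lemma 3.1, the use of a simplex and Brouwer's theorem to obtain it, and the supporting hyperplane of Section 5 all occur in Ref. 2. Lemma 4.1 is the lemma of Dubovitskii and Milyutin, and we reproduce Halkin's product-space argument for it. Solving for a fixed point directly among the variations is also the method of Refs. 7–8. Composing with a nearest-point projection is a standard device for variational inequalities (Ref. 9, Chapter I). Our contribution is the reduction to half-spaces, which we have not seen used for this theorem, and the shortened fixed-point argument.

## 3. A Property of Convex Approximations

In this section and in Section 5, the hypotheses of Theorem 2.1 are in force. For $1\le i\le m$, let $h_i,\varphi_i,U_i$ be given by Definition 2.2. We put

$$h=(h_1,\dots,h_m),\qquad \varphi=(\varphi_1,\dots,\varphi_m),\qquad U=U_1\cap\dots\cap U_m,$$

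$$\Omega=\Omega_{-\mu}\cap\dots\cap\Omega_0\cap\Omega_{m+1}.$$

The value $m=0$ is allowed, with $R^0=\{0\}$ and $U=X$. The limit in Definition 2.2 holds at every $\bar x\in X$, as one sees by writing $\epsilon x=(c\epsilon)(x/c)$ with $c>0$ so large that $\bar x/c\in U$. Definitions 2.1 and 2.2 thus have the following consequence: if $\alpha_n\to+\infty$ and $\alpha_nz_n\to\bar x\in\Omega$, then

$$z_n\in S_{-\mu}\cap\dots\cap S_0\ \text{ for large }n,\qquad\text{and}\qquad \alpha_n\varphi(z_n)\to h(\bar x). \tag{2}$$

**Brouwer Theorem.** Every continuous map of a finite-dimensional closed simplex into itself has a fixed point.

**Lemma 3.1.** The origin of $R^m$ is not an interior point of $h(\Omega)$.

**Proof.** Otherwise, $h(\Omega)$ contains a closed $m$-simplex $T$ with $0\in\operatorname{int}T$. Choose in $\Omega$ a preimage of each of its $m+1$ vertices. These points are affinely independent, because their images are. They span a simplex $\Delta\subset\Omega$, which $h$ maps homeomorphically onto $T$. Let $g:R^m\to\Delta$ be the Euclidean nearest-point projection onto $T$ followed by the inverse of this homeomorphism. Then $g$ is continuous, and $h(g(y))=y$ for $y\in T$.

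Definition 2.3, with $\sigma=1/n$, provides continuous maps $\zeta_n:\Delta\to S_{m+1}$ and numbers $\alpha_n>n$ such that $|\alpha_n\zeta_n(x)-x|\le1/n$ on $\Delta$. Since $\Delta$ is bounded, $\zeta_n(\Delta)\subset U$ for large $n$. For these $n$, the map

$$x\mapsto g\big(h(x)-\alpha_n\varphi(\zeta_n(x))\big)$$

is continuous from $\Delta$ into $\Delta$, and so has a fixed point $x_n$. Write

$$z_n=\zeta_n(x_n)\in S_{m+1},\qquad y_n=h(x_n)-\alpha_n\varphi(z_n),$$

so that $x_n=g(y_n)$.

Pass to a subsequence along which $x_n\to\bar x\in\Delta$. Then $\alpha_nz_n\to\bar x$, and (2) gives $y_n\to0$. For large $n$, we therefore have $y_n\in T$, whence $h(x_n)=h(g(y_n))=y_n$. This says that $\varphi(z_n)=0$, so $z_n$ belongs to $S_1,\dots,S_m$. By (2), it also belongs to $S_{-\mu},\dots,S_0$ for large $n$. Thus $z_n$ lies in every $S_i$, contrary to (1). ∎

## 4. A Consequence of the Hahn–Banach Theorem

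We use two textbook separation theorems (Ref. 10, Theorem 3.4, and Ref. 11, Section 11).

**Hahn–Banach Theorem.** For disjoint nonempty convex sets $G$ and $D$ in a real normed linear space, with $G$ open, some nonzero continuous linear functional $\omega$ satisfies $\inf_G\omega\ge\sup_D\omega$.

**Supporting Hyperplane Theorem.** If $m\ge1$ and $K\subset R^m$ is a convex set, possibly empty, with $0\notin\operatorname{int}K$, then some $\lambda\ne0$ satisfies $\lambda\cdot y\le0$ for all $y\in K$.

**Lemma 4.1** (Refs. 1–2). Let $G_1,\dots,G_k$, $k\ge1$, and $C$ be convex subsets of $X$, each having $0$ in its closure. If the $G_j$ are open and $G_1\cap\dots\cap G_k\cap C=\emptyset$, then $\{\bar G_1,\dots,\bar G_k,C\}$ is separated.

**Proof.** In $X^k$, the open convex set $G=G_1\times\dots\times G_k$ is disjoint from the convex set $D=\{(x,\dots,x):x\in C\}$. Let $\omega(x_1,\dots,x_k)=\sum_j\omega_j(x_j)$ be the nonzero functional given by the Hahn–Banach theorem. Since $0$ lies in the closure of both sets, $\omega\ge0$ on $\bar G=\bar G_1\times\dots\times\bar G_k$ and $\omega\le0$ on $D$. Setting all arguments but the $j$th equal to $0$, we find that $\omega_j\ge0$ on $\bar G_j$. The inequality on $D$ says that $-\sum_j\omega_j\ge0$ on $C$. These $k+1$ functionals separate the family. ∎

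## 5. Proof of Theorem 2.1

We first find signs $s_1,\dots,s_m\in\{-1,1\}$ such that the open half-spaces $G_i=\{x:s_ih_i(x)>0\}$ satisfy

$$\Omega_{-\mu}\cap\dots\cap\Omega_0\cap G_1\cap\dots\cap G_m\cap\Omega_{m+1}=\emptyset. \tag{3}$$

For $m=0$, this is exactly Lemma 3.1. For $m\ge1$, Lemma 3.1 and the supporting hyperplane theorem give a $\lambda\ne0$ with $\lambda\cdot h\le0$ on $\Omega$. Choose $s_i$ so that $\lambda_i=|\lambda_i|s_i$. On $G_1\cap\dots\cap G_m$, we then have $\lambda\cdot h=\sum_i|\lambda_i|s_ih_i>0$, and (3) follows.

Since $h_i\ne0$, the closure $\bar G_i=\{x:s_ih_i(x)\ge0\}$ contains the kernel $\Omega_i$, and in particular contains $0$. Lemma 4.1 therefore applies to the sets in (3), with $C=\Omega_{m+1}$, and shows that

$$\{\bar\Omega_{-\mu},\dots,\bar\Omega_0,\ \bar G_1,\dots,\bar G_m,\ \Omega_{m+1}\}$$

is separated. Each member of this family contains the corresponding $\Omega_i$, so the same functionals separate $\{\Omega_i:i\in I\}$. ∎

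## 6. Role of the Brouwer Theorem

Brouwer's theorem is itself a quick consequence of Theorem 2.1, so any proof of the latter must contain an argument of that strength. It suffices to consider the closed Euclidean unit ball $B$ of $X=R^m$, $m\ge1$, which is homeomorphic to an $m$-simplex.

Suppose that a continuous map $f:B\to B$ has no fixed point, and let $P$ be the nearest-point projection onto $B$. The continuous map $F(x)=x-f(P(x))$ never vanishes, and $|F(x)-x|\le1$. Given $\sigma>0$, take $\alpha>1/\sigma$ and $\zeta(x)=\alpha^{-2}F(\alpha x)$. Then $\zeta(x)\ne0$ and $|\alpha\zeta(x)-x|\le1/\alpha<\sigma$. Hence $\Omega_{m+1}=R^m$ is an $(m+1)$-convex approximation to $S_{m+1}=R^m\setminus\{0\}$.

Take $\mu=0$ and $S_0=\Omega_0=R^m$. For $1\le i\le m$, let $\varphi_i=h_i$ be the $i$th coordinate and let $S_i=\Omega_i$ be its kernel. The hypotheses of Theorem 2.1 are satisfied, so separating functionals exist. But $\omega_0$ and $\omega_{m+1}$ are nonnegative on $R^m$ and must vanish, while each remaining $\omega_i$ is nonnegative on the kernel of $h_i$ and must be a multiple of $h_i$. Since their sum is zero, all of them vanish, which is a contradiction.
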